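# Constant-Distortion Hard-label Attacks on Shallow Binned Tree Ensembles: $\tilde\Theta(\sqrt d)$ Queries on Uniform Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hard-label queries it takes to attack gradient boosted decision trees (GBDT). Cheng et al. attacked such models experimentally, but their convergence theorem assumes a smooth objective and is linear in the dimension $d$. We consider inputs uniform on $[0,1]^d$ and ensembles of depth-$D$ trees whose thresholds cut each feature into bins of length at least $1/B$. The number of trees and the leaf values are arbitrary, and the thresholds are unknown. For fixed $B$, $D$ and number of classes, our attack reaches any class of constant probability at constant expected $\ell_2$ distortion with $\sqrt d\,(\log d)^{O(D^2)}$ queries. We prove that $\Omega(\sqrt d)$ queries are necessary, already for $B=3$ and $D=1$. The same task takes $\Omega(d)$ queries for linear classifiers, so these discrete models are quadratically easier to attack. We also show that the upper bound fails if either the depth restriction or the bin restriction is removed.

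## 1 Introduction

A hard-label attacker sees only the class that a model predicts. Cheng et al. [1] proposed to minimize $g(\theta)$, the distance from the input to the decision boundary in direction $\theta$. They evaluate $g$ by binary search and prove an $O(d/\delta^2)$ iteration bound for reaching a $\delta$-stationary point when $g$ has a Lipschitz gradient. They also report successful attacks on GBDT, which their theorem does not cover, and leave the robustness of tree models as a question.

In this paper we determine how far the query count for such models can be improved. We take uniformly distributed inputs and ask for constant $\ell_2$ distortion, whereas two typical inputs are at distance of order $\sqrt d$. For binary classifiers in which each class has probability at least $1/3$, the worst-case query complexity is as follows.

| Model | Attacker | Queries |
|---|---|---|
| Ensembles with fixed $B\ge3$ and fixed depth | any | $\tilde\Theta(\sqrt d)$ |
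| Linear classifiers | any | $\Omega(d)$ |
| Depth-one ensembles, unrestricted bins | any | $\Omega(d)$ |
| Trees with $B=2$, unrestricted depth | any | $\Omega(d^{2/3}/\log^3d)$ |
| A single split | isotropic | $\Omega(d)$ |

The main contribution is the upper bound in the first row. To our knowledge, the best previous guarantee for these models was $\mathrm{poly}(d)$ queries, from a theorem about arbitrary sets [12]. By the second row, no theorem about arbitrary sets can give a sublinear bound. By the last row, neither can a method that uses only isotropic random directions.

Our attack replaces binary search by a branching search whose output is nearly unbiased. It uses this search to find features that are both useful to the attacker and close to one of their unknown thresholds. The result is asymptotic: the polylogarithmic factor is very large, and we make no claim of practical speed.

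## 2 Background and Related work

### 2.1 Problem Setting

A **$(B,D)$-ensemble** is a classifier $f:[0,1]^d\to\{1,\dots,K\}$ of the form $f(x)=\arg\max_kF_k(x)$, with ties going to the smallest index, such that:

- each $F_k$ is a finite sum of real-valued trees of depth at most $D$, with splits of the form $x_i\le t$;
- for each feature, the thresholds used on it cut $[0,1]$ into intervals, called *bins*, of length at least $1/B$.

Here $K,B\ge2$ and $D\ge1$ are integers. The second condition idealizes histogram-based training, as in LightGBM [5].

Fix a set $Y$ of desired labels and write $\chi(x)=\mathbf 1[f(x)\in Y]$. The attacker knows $d,K,B,D,Y$ and a lower bound $p\le\mathbb E\chi$. It receives a uniform $x_0\in[0,1]^d$, queries $f$ adaptively, and outputs a point $x$. All vector norms are Euclidean.

### 2.2 White-box attacks

Finding a minimal perturbation of a given tree ensemble is NP-hard [6]. Small perturbations nevertheless exist for typical inputs. By Talagrand's transportation inequality [7], a uniform point of the cube has mean squared distance at most $\frac1\pi\ln\frac1p$ from any set of volume $p$. Our attack attains this bound up to an arbitrarily small error. We do not claim to approximate the minimal perturbation of each individual input.

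### 2.3 Previous work on black-box attack

Practical hard-label attacks walk along the boundary [2] or estimate gradients from random directions [1, 3, 4]. Nelson et al. [8] proved exponential lower bounds for near-minimal $\ell_2$ evasion of convex classes at worst-case inputs. Głuch and Urbanke [9] bounded query counts through the entropy of the decision boundary. Our Theorem 2 uses a standard counting argument of this kind, and its part about linear classifiers is folklore.

The closest work is on computational concentration of measure. Mahloujifar and Mahmoody [10] and Etesami et al. [11] fix coordinates one at a time while protecting the conditional probability of the target set. Beigi et al. [12] obtained dimension-free $\ell_2$ distortion in $\mathrm{poly}(d/p)$ time by computing a Knothe–Rosenblatt transport. We borrow the first idea as our overall plan, and use the second on the last few features.

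Our search is a form of multilevel splitting [14], and its analysis rests on the restriction lemma of Kabanets, Kane and Lu [13]. A related square-root phenomenon is known for estimating the total influence of a monotone Boolean function [15]. Our classifiers need not be monotone.

### 2.4 Difficulty of attacks with fewer than $d$ queries

Consider a majority vote of $d$ single splits with unknown orientations. A typical margin is of order $\sqrt d$, and about $\sqrt d$ features lie within $d^{-1/2}$ of their thresholds. The attacker therefore needs information about only $\tilde O(\sqrt d)$ features. However, it must find them without inspecting the others individually.

Deeper trees add a second difficulty. Crossing a threshold may help at one point and hurt at another, and what matters is its average effect. Binary search finds some boundary point, but gives no control over the distribution of that point.

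## 3 Algorithms

Let $\kappa$ be the least power of two satisfying
$$\kappa\ge\Big(\frac{KB}{p\varepsilon}\Big)^{C_1}(\log_24d)^{C_1D^2},$$
where $\varepsilon$ is the error parameter and $C_1$ is a large absolute constant. Put $L=\kappa^5$ and $R=\kappa^{150}$. The exponents are not optimized.

### 3.1 A Cube-based Re-formulation

Fix some features, and allow each of the others two values, possibly equal. Encode the larger value by $+1$ and the smaller by $-1$. Then $\chi$ becomes a function $G:\{\pm1\}^n\to\{0,1\}$, which we call a *cube function*. Its *Chow vector* is $c=\mathbb E_b[G(b)\,b]$.

A *cell* $(V,z)$ leaves the variables in $V$ free and assigns $z$ to the rest. Let $c(V,z)$ be the Chow vector of $G$ on the cell, padded with zeros outside $V$. A *partition tree* of depth $J$ splits the variables recursively into four parts, possibly empty, for $J$ levels.

**Algorithm 1: Branching search.** The input is a cube function and a partition tree of depth $J$.

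1. Visit cells in depth-first order, starting from the whole cube at level $0$.
2. At a cell $(V,z)$ of level less than $J$, query $R$ independent uniform points. If all values agree, the cell has no children.
3. Otherwise, choose two of the four parts of $V$ uniformly. Each gives a child in which that part is free and the rest of $V$ is fixed at fresh uniform signs.
4. If more than $L$ cells would be visited, abort and return nothing.
5. Otherwise, return at most one cell, choosing each visited level-$J$ cell with probability $1/L$.

### 3.2 Locating Nearby Thresholds

The *pair* of feature $i$ is the unordered pair consisting of $x_{0,i}$ and $x_{0,i}\pm1/B$, with a uniform random sign. If the second value is outside $[0,1]$, replace it by $x_{0,i}$. The feature is *live* if the two members lie in different bins. The *type* of the pair is the threshold it straddles if it is live, and the bin containing it otherwise. The attacker does not know the types.

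Since bins have length at least $1/B$, a pair straddles at most one threshold, and the following holds.

> **(P)** Each threshold $t$ of feature $i$ is straddled with probability exactly $1/B$. Given this event, the smaller member is uniform on $(t-1/B,t]$. The sign $b_i$ recording which member is $x_{0,i}$ is uniform and independent of the pair.

Halving a live pair towards one end keeps it live with probability $1/2$. Shrinking pairs therefore acts as a random restriction, and it retains exactly the features whose thresholds are near that end.

**Algorithm 2: Zoom.** The input is a set $T$ of features with their pairs, and values for all other features.

1. For $i\in T$, choose a uniform member $a_i$ of its pair as the *anchor*, and call the other member $a_i'$. The *level-$j$ pair* is $\{a_i,\ a_i+2^{-j}(a_i'-a_i)\}$.
2. Run Algorithm 1 to depth $J'$, with the following rule for children. A level-$j$ cell has a set $W\subseteq T$ of features ranging over their level-$j$ pairs, and initially $W=T$. Split $W$ into $W_1,W_2$ by fair coins. Child $k$ keeps $W_k$, with level-$(j+1)$ pairs. It fixes the features of $W\setminus W_k$ at fresh uniform members of their level-$j$ pairs.
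3. If a cell is returned, query a uniform vertex of it and the opposite vertex. If their $\chi$-values differ, binary search along the path that switches features in index order. This finds an edge, in some feature $i$, on which $\chi$ changes.
4. If the end of that edge with $\chi=1$ does not use $a_i$, *propose* replacing $a_i$ by the value it uses. Set $Z=e_i$ if that value is larger than $a_i$, and $Z=-e_i$ if it is smaller. If there is no proposal, set $Z=0$.

### 3.3 The Full Attack

The attack maintains a set $U$ of features whose input values it has not examined. All other features have received their final values. Let $\chi_U$ be the resulting function on $[0,1]^U$, and put
$$P=\mathbb E\chi_U,\qquad\varphi_i(s)=\mathbb E[\chi_U\mid x_i=s]-P,\qquad w_i=\max_s|\varphi_i(s)|.$$
Divide $[0,1]$ into $2B$ equal intervals $I$. Each bin contains one of them, up to endpoints, so
$$w_i=\max_I\big|\mathbb E[\chi_U\cdot(2B\,\mathbf 1[x_i\in I]-1)]\big|.\tag{1}$$

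For $n=|U|$, let $J'$ be the least integer with $4^{J'}\ge\kappa^{75}\sqrt n$. Define
$$2^J=\kappa^{19}2^{J'},\quad M=4^J,\quad\eta=\kappa^{-54},\quad\nu=\kappa^{-6},\quad w_*=\sqrt{\eta/M}.$$
Then $\kappa^{113}\sqrt n\le M<4\kappa^{113}\sqrt n$.

**Algorithm 3: Attack on tree ensembles.** Start with $U=\{1,\dots,d\}$. While $|U|>\kappa^{340}$, perform the following *stage*, at most $\kappa^{55}$ times.

1. Estimate all $w_i$ through (1), using $\kappa^2/w_*^2$ uniform queries to $\chi_U$. Call $i$ *light* if its estimate is at most $2w_*/3$.
2. Put each light feature into a set $S$ independently with probability $\eta$. Assign the features of $S$ independently and uniformly to $M$ blocks. These are the leaves of a partition tree of depth $J$. Form the pairs of the features in $S$.
3. Run Algorithm 1 on these pairs a $\mathrm{Poisson}(\nu M)$ number of times. In each run, fix $U\setminus S$ at fresh uniform values.
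4. For each block $T$ that was returned, choose uniformly one of the runs that returned it. Run Algorithm 2 on $T$, using that run's values outside $T$.
5. Finalize each $i\in S$. If there is a proposal for $i$ and $x_{0,i}=a_i$, use the proposed value. Otherwise keep $x_{0,i}$. Remove $S$ from $U$.

If at most $\kappa^{340}$ features remain, finalize them by the sequential transport of Lemma 5. Otherwise leave them unchanged.

Finalizing features makes $P$ fluctuate. The proposals give $P$ an upward drift that outweighs these fluctuations, at almost no cost in distortion.

### 3.4 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $d,K,B,D$ and $p,\varepsilon\in(0,1)$, there is a randomized attack making at most*
$$\sqrt d\,\Big(\frac{KB}{p\varepsilon}\Big)^{C}(\log_24d)^{CD^2}$$
*hard-label queries such that, for every $(B,D)$-ensemble and every $Y$ with $\mathbb E\chi\ge p$,*
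$$\Pr[f(x)\in Y]\ge1-\varepsilon,\qquad\mathbb E\|x-x_0\|^2\le\frac1\pi\ln\frac1p+\varepsilon.$$
*Probability and expectation are over the uniform input $x_0$ and the attack's coins.*

Taking $Y$ to be a single label gives a targeted attack. All proofs are in the appendix.

## 4 Lower bounds

Call a binary classifier *balanced* if each class has probability at least $1/3$. An attack *succeeds at radius $r$* on a family if the following holds for every balanced member. Given a uniform $x_0$ and its label, with probability at least $1/2$ it outputs $x$ with $f(x)\ne f(x_0)$ and $\|x-x_0\|\le r$. Attacks may be randomized, adaptive and computationally unbounded.

### 4.1 Boosted stumps and linear classifiers

An attack on classifiers defined on $\mathbb R^d$ is *isotropic* if rotating the classifier about $x_0$ rotates the law of its output in the same way. An example is the algorithm of [1], initialized with Gaussian directions and run without clipping.

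**Theorem 2.** *There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$ and $r\ge1$, success at radius $r$ requires at least:*

*(a) $c_0\min\{B\sqrt d/r,\ d/r^2\}-5$ queries on $(B,1)$-ensembles, for every $B\ge3$;*

*(b) $c_0d/r^2-5$ queries on linear classifiers;*

*(c) $c_0d/r^2-5$ queries on the single classifier $\mathbf 1[x_1>1/2]$, if the attack is isotropic.*

**Corollary 1.** *Fix $B\ge3$, $D\ge1$ and $r\ge2$. The number of queries needed to succeed at radius $r$ on $(B,D)$-ensembles is $\Omega(\sqrt d)$ and at most $\sqrt d\,(\log d)^{O(D^2)}$.*

For constant $r$, part (a) grows linearly in $B$ until it reaches $\Omega(d)$ at $B\approx\sqrt d$. The bin restriction therefore cannot be removed, and a polynomial dependence on $B$ is unavoidable.

### 4.2 Deep trees

Coarse bins alone do not give the square-root bound.

**Theorem 3.** *For fixed $r\ge1$, success at radius $r$ on trees of depth $d$ with all thresholds equal to $1/2$ requires $\Omega(d^{2/3}/\log^3d)$ queries.*

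## 5 Conclusion

On uniform inputs, a constant-distortion hard-label attack on balanced ensembles of fixed depth and fixed $B\ge3$ takes $\tilde\Theta(\sqrt d)$ queries in the worst case, however many trees there are. The discontinuities that obstruct gradient methods make these models asymptotically cheaper to attack than linear ones. The exact dependence on $B$, $D$ and the radius remains open, as does the case of dependent features.

## 6 Appendix

Besides standard tail bounds, we use four published results.

**Block restriction lemma [13].** Let $G$ be the sign of a polynomial of degree at most $D$ on $\{\pm1\}^n$. Partition the variables arbitrarily into $m\ge16$ blocks, and let $0<\delta\le1/16$. Leave a uniformly chosen block free and fix the other variables uniformly. Except with probability $(m^{-1/2}+\delta)(\log m\cdot\log\frac1\delta)^{O(D^2)}$, the restricted function equals a constant on all but a $\delta$ fraction of its inputs.

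**Hypercontractivity [16, Chapter 9].** For $F:\{\pm1\}^n\to\mathbb R$, we have $\mathbb EF^4\le\big(\sum_A3^{|A|}\hat F(A)^2\big)^2$.

**Dubins–Savage inequality [17].** Let $N_k$ be a martingale with $N_0=0$, and let $\langle N\rangle_k$ be the sum of the conditional variances of its first $k$ increments. For $a,b>0$,
$$\Pr[\exists k:N_k\ge a+b\langle N\rangle_k]\le\frac1{1+ab}.$$

**Transportation inequality [7].** For a density $\rho$ on $[0,1]$, let $\mathcal W(\rho)$ be its squared $2$-Wasserstein distance from the uniform law. This cost is attained by the quantile map, and $\mathcal W(\rho)\le\frac1\pi\int\rho\ln\rho$. This follows from the Gaussian inequality $W_2^2\le2\,\mathrm{KL}$, because the normal distribution function is $(2\pi)^{-1/2}$-Lipschitz.

### 6.1 Proof of Theorem 1

We take $C_1$ large enough that $\kappa$ exceeds $K$, $18B^2$, $100\log_2d$, $16/p$ and every absolute constant below. Stages occur only if $d>\kappa^{340}$, so we assume this in Lemmas 1–4. The partition trees have depth at most $\log_2d\le\kappa/100$.

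Call a cell *rough* if the variance of $G$ on it exceeds $d^{-10}$. Let $q(V)$ be the probability that $(V,z)$ is rough for uniform $z$. In particular, $q(\{i\})=\mathrm{Inf}_i$ is the fraction of edges in direction $i$ on which $G$ changes.

**Lemma 1.** *For every cube function and all disjoint sets $V_1,\dots,V_m$ of variables,*
$$\sum_kq(V_k)\le\kappa\sqrt m,\qquad\sum_kq(V_k)^2\le\kappa^4.$$

*Proof.* Discard empty sets, so that $m\le d$. The first bound is trivial for $m<16$. Otherwise, condition on the variables outside $\bigcup V_k$.

On a cube, each split is a constant or a literal. Each score $F_k$ is therefore a polynomial of degree at most $D$, and $G$ is determined by fewer than $K^2$ comparisons of scores. Apply the block restriction lemma to each comparison with $\delta=d^{-12}$. If all comparisons are $\delta$-close to constant, the variance of $G$ is at most $K^2\delta\le d^{-10}$. A union bound and the definition of $\kappa$ give the first inequality.

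Apply it to the $k$ sets with the largest values of $q$. The $k$-th largest value is at most $\kappa/\sqrt k$. Hence the sum of squares is at most $\kappa^2(1+\ln d)\le\kappa^4$. ∎

**Lemma 2.** *Algorithm 1 makes at most $LR$ queries and has the following properties.*

*(a) It returns any given level-$J$ cell $(V,z)$ with probability at most $2^{-J}L^{-1}$ times the uniform probability of $z$.*

*(b) Let $\mathbf c$ be the Chow vector of the returned cell, or $0$ if there is none. Then $\|2^JL\,\mathbb E\mathbf c-c\|\le\kappa^{-71}$.*

*Proof.* First disable the abort rule.

*A single path.* Generate cells $(V_j,z_j)$, $0\le j\le J$, by choosing one uniform part at each level and fixing the others uniformly. Perform the $R$-point test at each level $j<J$. Say that the path *stops* at the first level where all $R$ values agree.

Each of the two children in Algorithm 1 has the law of one step of this path. So, for any function $H$ of a cell,
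$$\mathbb E\sum_{\text{visited level-}J\text{ cells}}H=2^J\,\mathbb E\big[H(V_J,z_J)\,\mathbf 1[\text{no stop}]\big].\tag{2}$$
The path ends at a given leaf with probability $4^{-J}$, and then $z_J$ is uniform. This proves (a), since aborting only lowers return probabilities.

*Bias from stopping.* The vectors $X_j=4^jc(V_j,z_j)$ form a martingale with $X_0=c$. This remains true when the tests are included in the filtration. Thus
$$c-\mathbb E[X_J\mathbf 1[\text{no stop}]]=\sum_{j<J}\mathbb E[X_j\mathbf 1[\text{stop at }j]].\tag{3}$$
On a cell of variance $v$, Parseval's identity gives $\|c(V,z)\|\le\sqrt v$. Both values of $G$ have probability at least $v$ there, so the test values all agree with probability at most $2e^{-Rv}$. Also $2\sqrt v\,e^{-Rv}\le R^{-1/2}$.

For a level-$j$ set $V$, the factor $4^j$ cancels the probability of choosing $V$. The coordinates in $V$ of the $j$-th term of (3) therefore have norm at most $q(V)R^{-1/2}+d^{-5}$. At most $d$ of these sets are nonempty. By Lemma 1, the term has norm at most $\kappa^2R^{-1/2}+d^{-4}$. Hence (3) has norm at most $\kappa^{-72}$.

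*Aborting.* Fix any cell and apply Lemma 1 to the restriction of $G$ to it. A cell that is not rough has children with probability at most $2Rd^{-10}$. So the expected number of visited cells $k$ levels below it that have children is at most
$$2^k(\kappa2^{-k}+2Rd^{-10})\le\kappa+1.$$
The expected size of its subtree is at most $1+2J(\kappa+1)\le\kappa^2$.

Depth-first search has at most $J+1\le\kappa$ pending cells. Given any history, the expected number of further visits is thus at most $\kappa^3$. By Markov's inequality, each further batch of $2\kappa^3$ visits occurs with conditional probability at most $1/2$. The abort probability is therefore at most $2^{-\kappa^2/2}\le d^{-100}$.

There are at most $2^J\le d$ visited level-$J$ cells, so aborting contributes at most $d^2d^{-100}$ to the error in (b). Combining this with (2) and (3) proves (b). ∎

**Lemma 3.** *Condition on the types in $T$ and fix the bins of the features outside $T$. Let $c$ be the Chow vector of the cube function on the live features of $T$. Over the positions of the pairs, distributed as in (P), and the coins of Algorithm 2,*
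$$\|2^{J'}L\,\mathbb EZ-c\|\le\kappa^{-71}+2\kappa^2|T|4^{-J'},\qquad\Pr[Z\ne0]\le2^{-J'}\sqrt{|T|}.$$

*Proof.* Features that are not live never change bins. For a live feature $i$, let $s_i\in\{\pm1\}$ be the side of the threshold containing the anchor. Let $u_i/B$ be the anchor's distance from that threshold. By (P), all the $s_i$ and $u_i\in(0,1)$ are independent and uniform. Up to a null event, the level-$j$ pair straddles the threshold exactly when the first $j$ binary digits of $u_i$ vanish.

*Zoom simulates Algorithm 1.* Feature $i$ belongs to at most one set $W$ at each level, so we may draw its splitting coins $k_{i1},k_{i2},\ldots\in\{1,2\}$ in advance. Let $u_{i1},u_{i2},\dots$ be the binary digits of $u_i$. Give $i$ the address
$$(k_{i1},u_{i1}),\ (k_{i2},u_{i2}),\ \dots$$
The addresses are independent uniform words on four letters, and they define a random partition tree.

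In terms of the features whose pairs still straddle a threshold, Zoom always enters the two parts labelled $(1,0)$ and $(2,0)$. Permute the four letters independently and uniformly at every node. The relabelled tree has the same law and is independent of the permutations. Given that tree, the two parts entered at each node are therefore uniformly chosen.

Now consider a feature that stops straddling when child $k$ is created. If it is outside $W_k$, it receives a fresh uniform sign. If it is in $W_k$, its pair has shrunk onto the anchor's side, so its sign is $s_i$ throughout that subtree. Each $s_i$ is used in the creation of at most one child, and is independent of the addresses. It too acts as a fresh uniform sign.

At the level of signs, Zoom thus has exactly the law of Algorithm 1 on the random partition tree. Let $(V,z)$ be the returned cell in this description. For $i\in V$, the sign $s_i$ has never been used. It remains uniform and independent of the edge found in step 3.

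*The proposal.* If $V$ is empty, then $Z=0=c(V,z)$. Suppose $V=\{i\}$. An edge is found exactly when $G$ is nonconstant on the cell, and it then gives a proposal with probability $1/2$. Hence
$$\mathbb E[Z\mid V,z]=\tfrac12\big(G(+1,z)-G(-1,z)\big)e_i=c(V,z).$$

For general $V\ni i$, the event $Z_i\ne0$ requires $G$ to change on the path's edge in direction $i$. That edge is uniform among the cell's edges in that direction. By Lemma 2(a), given the partition tree, both $\mathbb E|Z_i|$ and $\mathbb E|\mathbf c_i|$ are at most $2^{-J'}L^{-1}\mathrm{Inf}_i$.

Feature $i$ shares its leaf with another feature with probability at most $|T|4^{-J'}$. Therefore
$$2^{J'}L\,|\mathbb E[Z_i-\mathbf c_i]|\le2|T|4^{-J'}\mathrm{Inf}_i.$$
Lemmas 1 and 2(b) give the first claim. The second follows from $\sum_i\mathrm{Inf}_i\le\kappa\sqrt{|T|}$. ∎

**Lemma 4.** *Condition on the history before a stage, and let $\Delta$ be the change in $P$ during the stage. Then*
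$$\mathbb E\Delta\ge\kappa^2\,\mathbb E\Delta^2-\kappa^{-56}.$$
*The stage has expected squared distortion at most $\kappa^{-56}$ and makes at most $\kappa^{270}\sqrt d$ queries in expectation. With probability at least $1-1/d$, it finalizes at least $\eta n/4$ features.*

*Proof.* The input coordinates in $U$ have not been examined, so they are still independent and uniform.

*Step 1: the blocks are light.* The functions $\varphi_i$ are orthogonal components of $\chi_U$, and each bin has mass at least $1/B$. Hence
$$\sum_iw_i^2\le B\sum_i\mathbb E\varphi_i^2\le B/4.\tag{4}$$
By Hoeffding's inequality, all estimates have error at most $w_*/3$, except with probability $4Bd\,e^{-\kappa}$. Suppose they do. Light features then have $w_i\le w_*$. The others have $w_i>w_*/3$, so their number is at most $9B/(4w_*^2)\le9B\kappa^{167}\sqrt n\le n/2$.

For each block $T$, the size $|T|$ has mean at most $\eta n/M$, and $\sum_{i\in T}w_i^2/w_*^2$ has mean at most $B/4$. Both are sums of independent $[0,1]$-valued variables. Such a sum exceeds any $t$ that is at least six times its mean with probability at most $2^{-t}$. Since $n/M\ge\kappa$, these bounds and a lower-tail Chernoff bound show that, with probability at least $1-1/d$ overall,
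$$|S|\ge\eta n/4,\qquad|T|\le n/M\quad\text{and}\quad\sum_{i\in T}w_i^2\le\kappa\eta/M\quad\text{for every block }T.\tag{5}$$

*Step 2: the effect of $S$ is nearly additive.* Write
$$\Phi(x_S)=\mathbb E[\chi_U\mid x_S]-P=\sum_{i\in S}\varphi_i(x_i)+\Psi(x_S).$$
In the orthogonal (Efron–Stein) decomposition of $\chi_U$, the remainder $\Psi$ consists of the components indexed by subsets of $S$ of size at least two. Any given set of that size lies in $S$ with probability at most $\eta^2$. Thus $\mathbb E\Psi^2\le\eta^2/4$.

Let $\mathcal C$ record $S$, the blocks and the types. Given $\mathcal C$, the vector $b$ of input signs on the live features is uniform, and $\Phi$ and $\Psi$ are functions of $b$. Put $\xi^2=\mathbb E_b\Psi^2$ and $c=\mathbb E_b[\Phi\,b]$. For live $i$, let $\alpha_i$ be half the jump of $\varphi_i$ at the straddled threshold.

The function $\sum\varphi_i$ is affine in $b$ with linear part $\alpha$. Therefore $\|c-\alpha\|\le\xi$, and the part of $\Phi$ of degree at least two has $L^2$ norm at most $\xi$. Also $|\alpha_i|\le w_i$.

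Let $\mathcal E$ be the event that (5) holds and $\xi\le\kappa^{-18}$. Markov's inequality gives $\Pr[\mathcal E^c]\le\kappa^{-72}$. On $\mathcal E$ we have $\|\alpha\|^2\le\kappa\eta$, and so $\|c\|\le2\kappa^{-18}$. In Steps 3 and 4, fix $\mathcal C$ in $\mathcal E$.

*Step 3: the law of the final signs.* The runs of Algorithm 1, recorded at the level of bins, are independent of $b$ and of the positions of the live pairs. By Poisson splitting, the collections of runs returning different blocks are independent. The outcome $Z_T$ of Zoom on block $T$ depends only on its selected run, the positions of the live pairs in $T$, and its own coins. Set $Z_T=0$ for blocks never returned. Then the $Z_T$ are independent of each other and of $b$.

A proposal $Z_T=\sigma e_i$ forces the final sign of feature $i$ to be $\sigma$. Indeed, if $x_{0,i}=a_i$ it is moved to that side, and if $x_{0,i}=a_i'$ it is already there. Put $\mu_T=\mathbb EZ_T$ and $\mu=\sum_T\mu_T$. Relative to the uniform law, the final signs have density
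$$\rho(b)=\prod_T\big(1+\langle\mu_T,b\rangle\big),\qquad\text{so}\qquad\sum_{|A|=k}\hat\rho(A)^2\le\frac{\|\mu\|^{2k}}{k!}.\tag{6}$$

Let $\nu_T$ be the expected number of runs returning $T$, so that $\sum_T\nu_T\le\nu M$. Put $\zeta_T=(1-e^{-\nu_T})/\nu_T$, with $\zeta_T=1$ if $\nu_T=0$. Let $\mathbf c$ be the Chow vector returned by one run. A subscript $T$ on $c$, $\alpha$ or $\mathbb E\mathbf c$ denotes restriction to $T$.

Block $T$ is returned at least once with probability $\zeta_T\nu M\Pr[\text{one run returns }T]$. By (5), the error in Lemma 3 is at most $2\kappa^{-71}$. Hence
$$\Big\|\mu_T-\frac{\zeta_T\nu M}{2^{J'}L}(\mathbb E\mathbf c)_T\Big\|\le\frac{2\kappa^{-71}}{2^{J'}L}.$$
Averaging Lemma 2(b) over the values on $U\setminus S$ gives $\|2^JL\,\mathbb E\mathbf c-c\|\le\kappa^{-71}$. Our parameters satisfy $\nu M2^{-J-J'}L^{-2}=\kappa^3$ and $\sqrt M\,2^{-J'}L^{-1}=\kappa^{14}$. Consequently
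$$\Big\|\mu-\kappa^3\sum_T\zeta_Tc_T\Big\|\le2\kappa^{-57}+\kappa^{-68}\le\eta,\qquad\|\mu\|\le3\kappa^{-15}.\tag{7}$$

*Step 4: drift and second moment.* At most $\nu M$ blocks have $\nu_T>1$. By (5), they contribute at most $\nu\kappa\eta$ to $\|\alpha\|^2$. The other blocks have $\zeta_T\ge1/2$. Since $\|c_T\|^2\ge\frac12\|\alpha_T\|^2-\|c_T-\alpha_T\|^2$,
$$\sum_T\zeta_T\|c_T\|^2\ge\tfrac14\|\alpha\|^2-\tfrac14\nu\kappa\eta-\tfrac12\xi^2.$$
By (6), the part of $\rho$ of degree at least two has norm at most $\|\mu\|^2$. Plancherel's identity and (7) now give
$$\begin{aligned}\mathbb E[\Delta\mid\mathcal C]=\mathbb E_b[\Phi\rho]&\ge\mathbb E_b\Phi+\langle c,\mu\rangle-\xi\|\mu\|^2\\&\ge\mathbb E_b\Phi+\tfrac14\kappa^3\|\alpha\|^2-\tfrac14\kappa^{-56}-\tfrac12\kappa^3\xi^2-2\kappa^{-72}-9\kappa^{-30}\xi.\end{aligned}\tag{8}$$

Hypercontractivity and (6) give $\mathbb E_b(\rho-1)^4\le(e^{3\|\mu\|^2}-1)^2\le16\|\mu\|^4$. We have $|\Phi|\le1$, and $\rho\le2(\rho-1)^4$ whenever $\rho>2$. Therefore
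$$\mathbb E[\Delta^2\mid\mathcal C]\le2\,\mathbb E_b\Phi^2+32\|\mu\|^4\le2\,\mathbb E_b\Phi^2+\tfrac12\kappa^{-59}.\tag{9}$$

*Step 5: averaging.* Let $\Gamma$ be the expectation over $S$ of $\sum_{i\in S}\mathbb E\varphi_i^2$. Evaluated at the unmodified input, $\Phi$ has mean zero and second moment at most $\Gamma+\eta^2/4$.

Each $\varphi_i$ has fewer than $B$ jumps. By Cauchy–Schwarz, the sum of their squares is at least $(\max\varphi_i-\min\varphi_i)^2/B\ge4\,\mathbb E\varphi_i^2/B$. Property (P) then gives $\mathbb E\|\alpha\|^2\ge\Gamma/B^2$.

Outside $\mathcal E$ we still have $|\Delta|,|\Phi|\le1$ and, by (4), $\|\alpha\|^2\le B/4$. That event therefore costs at most $\kappa^{-68}$ when we average (8) and (9). Using $\mathbb E\xi^2\le\kappa^{-108}$ and $\kappa\ge8B^2$, we obtain
$$\mathbb E\Delta\ge2\kappa^2\Gamma-\tfrac12\kappa^{-56},\qquad\mathbb E\Delta^2\le2\Gamma+\kappa^{-59}.$$
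These imply the first claim.

*Step 6: costs.* By Lemma 3 and Cauchy–Schwarz, the expected number of proposals is at most $2^{-J'}\sqrt{Mn}=\kappa^{19}\sqrt n$. Each moves one feature by at most $2^{-J'}$. The expected squared distortion is thus at most $\kappa^{19}\sqrt n\,4^{-J'}\le\kappa^{-56}$. The expected number of queries is at most
$$\kappa^{56}M+\nu MLR+M(LR+\kappa)\le\kappa^{270}\sqrt d.$$
The last claim is part of (5). ∎

The final step is a Knothe–Rosenblatt transport with estimated conditional densities, in the spirit of [12].

**Lemma 5.** *Suppose $n=|U|\le\kappa^{340}$. With $\kappa^{O(1)}$ queries, the features in $U$ can be finalized so that the expected squared distortion is at most $\frac1\pi\ln\frac1{\max\{P,p/2\}}+\frac1\kappa$. If $P\ge7p/8$, the output has $\chi=1$ with probability at least $1-1/\kappa$.*

*Proof.* Let $\omega=\kappa^{-700}$. Estimate $P$ to within $p/8$, with failure probability at most $\omega$. If the estimate is below $3p/4$, change nothing. When $P<p/2$, the expected squared distortion is then at most $n\omega$. When $P\ge7p/8$, we continue with probability at least $1-\omega$. It remains to analyze the continuation for $P\ge p/2$.

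Process the features in order. Given the values already chosen, let $h_i(s)$ be the mean of $\chi_U$ when feature $i$ equals $s$ and the later features are uniform. This is a $[0,1]$-valued step function with fewer than $B$ jumps. Sample on a grid of mesh at most $\omega^3/(2B)$. With $\kappa^{O(1)}$ queries, this gives a nonnegative estimate of $h_i$ with $L^1$ error at most $\omega^3$, except with probability $\omega$.

Normalize the estimate to a density $\tilde\rho_i$, using the uniform density if the estimate vanishes. Apply the quantile map of $\tilde\rho_i$ to $x_{0,i}$. The new value has density $\tilde\rho_i$, and the expected squared move is $\mathcal W(\tilde\rho_i)$.

Compare this with an exact uniform sample from $\{\chi_U=1\}$, whose conditional densities are $\rho_i=h_i/\int h_i$. For the exact sample, $\int h_i<\omega$ has probability at most $\omega/P$. If $\int h_i\ge\omega$ and the estimate is accurate, then $\tilde\rho_i$ and $\rho_i$ are within $\omega^2$ in total variation. Couple the two processes step by step. Except with probability $3n\omega/P$, they agree throughout and all these total variation bounds hold. This proves the success claim.

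The functional $\mathcal W$ takes values in $[0,1]$ and is $1$-Lipschitz in total variation. The transportation inequality and the chain rule for relative entropy give $\sum_i\mathbb E\mathcal W(\rho_i)\le\frac1\pi\ln\frac1P$. Our expected cost exceeds this by at most $n\omega^2+3n^2\omega/P\le1/\kappa$. ∎

*Completing the proof.* Let $P_k$ be the value of $P$ after $k$ stages, and let $\Delta_k=P_k-P_{k-1}$. Define the martingale
$$N_k=\sum_{j\le k}\big(\mathbb E[\Delta_j\mid\text{history}]-\Delta_j\big).$$
There are at most $\kappa^{55}$ stages, so Lemma 4 gives
$$P_k\ge p-N_k+\kappa^2\langle N\rangle_k-1/\kappa.$$
Apply the Dubins–Savage inequality with $a=1/\kappa$ and $b=\kappa^2$. With probability at least $1-1/\kappa$, the stages end with $P\ge p-2/\kappa\ge7p/8$.

Except with probability $\kappa^{55}/d\le1/\kappa$, every stage removes at least an $\eta/4$ fraction of $U$. Since $d(1-\eta/4)^{\kappa^{55}}<1$, we then reach $|U|\le\kappa^{340}$, and Lemma 5 applies. The total failure probability is $O(1/\kappa)$.

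Each feature is moved at most once, so squared distortions add. Their expected total is at most
$$\frac1\pi\ln\frac1{p-2/\kappa}+O\Big(\frac{\ln(2/p)}{\kappa}\Big).$$

The expected number of queries is at most $\kappa^{O(1)}\sqrt d$. To obtain a worst-case bound, stop and return $x_0$ upon reaching $\kappa$ times this number. This adds at most $1/\kappa$ to the failure probability and does not increase the distortion. For large enough $C_1$, both errors are at most $\varepsilon$. ∎

### 6.2 Proof of Theorem 2

For fixed $x_0$ and fixed coins, an attack that sees $f(x_0)$ and $Q$ further binary labels has at most $2^{Q+1}$ possible outputs. This list does not depend on the classifier. We choose a random classifier and take a union bound over the list.

**(a)** Let $k=\lfloor B/3\rfloor\ge B/5$. Independently for each feature, draw a uniform sign $s_i$ and a uniform $u_i\in[1/3,2/3]$. Place thresholds at $(j-1+u_i)/k$ for $1\le j\le k$. All bins have length at least $1/(3k)\ge1/B$.

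Let $\psi_i(t)$ be the number of thresholds below $t$, minus its mean over $t\in[0,1]$. Classify by the sign of $F(x)=\sum_is_i\psi_i(x_i)$. This is a $(B,1)$-ensemble.

We have $|\psi_i|\le k$. At most $k/3$ thresholds lie below $1/6$, and at most $k/3$ lie above $5/6$. Hence $\operatorname{Var}\psi_i\ge(1/6)^2(k/3)^2=(k/18)^2$. By the Berry–Esseen theorem, for large $d$ and every choice of parameters, the classifier is balanced and
$$\Pr_{x_0}\big[|F(x_0)|\ge m\big]\ge0.9,\qquad m=k\sqrt d/180.$$

Fix $x_0$ and a candidate $x=x_0+v$ with $\|v\|\le r$. Then $F(x)-F(x_0)=\sum_is_in_i$, where $|n_i|$ is the number of thresholds crossed in feature $i$. The summands are independent and symmetric. We split them into two groups.

- If $k|v_i|\ge1$, then $|n_i|\le2k|v_i|$. By Hoeffding's inequality, these terms sum to at least $m/2$ in absolute value with probability at most $2\exp(-m^2/(32k^2r^2))$.
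- If $k|v_i|<1$, then $|n_i|\le1$ and $\Pr[n_i\ne0]\le3k|v_i|$. Their total variance is at most $3kr\sqrt d$. By Bernstein's inequality, the corresponding probability is at most $2\exp\big(-\frac{m^2/4}{6kr\sqrt d+m/3}\big)$.

When $|F(x_0)|\ge m$, a change of label requires $|F(x)-F(x_0)|\ge m$. Thus, for an absolute constant $c'>0$,
$$\tfrac12\le0.1+2^{Q+3}\exp\big(-c'\min\{d/r^2,\ B\sqrt d/r\}\big).$$
This proves (a).

**(b)** Use $F(x)=\sum_is_i(x_i-1/2)$. For large $d$, we have $|F(x_0)|\ge\sqrt d/40$ with probability at least $0.9$. For fixed $v$ with $\|v\|\le r$, Hoeffding's inequality gives $\Pr[|\langle s,v\rangle|\ge\sqrt d/40]\le2e^{-d/(3200r^2)}$. Apply the same union bound.

**(c)** With probability $0.9$, the boundary is at distance at least $1/20$ from $x_0$. By isotropy, the success probability is unchanged if we rotate the classifier uniformly about $x_0$. Its normal $w$ is then uniform on the sphere. For fixed $v$ with $\|v\|\le r$, we have $\Pr[\langle w,v\rangle\ge1/20]\le e^{-d/(800r^2)}$. Apply the union bound again. ∎

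### 6.3 Proof of Corollary 1

The lower bound is Theorem 2(a). For the upper bound, use Theorem 1 with $p=1/3$, $\varepsilon=0.01$, and $Y$ the label opposite to $f(x_0)$. Summing the guarantees for the two fixed choices of $Y$ bounds the failure probability by $0.02$ and the expected squared distortion by $0.72$. By Markov's inequality, the attack succeeds within radius $2$ with probability at least $0.8$. ∎

### 6.4 Proof of Theorem 3

Let $b(x)\in\{\pm1\}^d$ record on which side of $1/2$ each feature lies. Draw $s$ uniformly from $\{\pm1\}^d$, and put $F(b)=\langle s,b\rangle/\sqrt d$ and $A=2000\ln d$. Independently give each $b$ the label $1$ with probability $1/(1+e^{-AF(b)})$, and the label $0$ otherwise.

The labels are drawn once, so they define a deterministic tree of depth $d$. The probabilities at $b$ and $-b$ sum to one, so the tree is balanced with probability $1-o(1)$.

Consider a successful attack with $Q\le d$ queries. Let its transcript include $x_0$, its coins, and the labels of $x_0$ and of its output $x$. Put $b^0=b(x_0)$. Let $y=b(x)$ if the run succeeds and $y=b^0$ otherwise. Let $\sigma=1$ if $f(x_0)=0$ and $\sigma=-1$ otherwise. Both $y$ and $\sigma$ are determined by the transcript. We bound the mean of
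$$X=\sigma\big(F(y)-F(b^0)\big)$$
from both sides.

*Lower bound.* Call a label *surprising* if it is $1$ where $F<-0.001$, or $0$ where $F>0.001$. Each newly queried vertex has a surprising label with probability at most $d^{-2}$. Since $|X|\le2\sqrt d$, runs that see such a label contribute $o(1)$ to $\mathbb EX$.

In all other runs, $X\ge-0.002$. Moreover, $X\ge0.099$ if such a run succeeds and $|F(b^0)|\ge0.1$. For large $d$, we have $\Pr[|F(b^0)|<0.1]\le0.09$. Hence $\mathbb EX\ge0.03$.

*Upper bound.* The vectors $y$ and $b^0$ differ in at most
$$H=\#\{i:|x_{0,i}-\tfrac12|\le d^{-1/3}\}+r^2d^{2/3}$$
positions, and $\mathbb EH\le(2+r^2)d^{2/3}$.

Let $\Lambda_i$ be the log-likelihood ratio of the transcript under $s$ against $s$ with its $i$-th sign reversed. Bayes' rule gives
$$|\mathbb E[s_i\mid\text{transcript},s_{-i}]|=\tanh(|\Lambda_i|/2)\le|\Lambda_i|/2.$$
Conditioning each term of $X$ in this way yields $\mathbb EX\le d^{-1/2}\,\mathbb E[H\max_i|\Lambda_i|]$.

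Reversing $s_i$ changes every logit $AF(b)$ by $a=2A/\sqrt d$. Given $s$, $x_0$ and the coins, $\Lambda_i$ is therefore a sum of at most $Q+2$ increments. Each has absolute value at most $a$ and conditional mean in $[0,a^2]$. Azuma's inequality and a union bound show that the conditional mean of $\max_i|\Lambda_i|$ is at most $(Q+2)a^2+O\big(a\sqrt{(Q+2)\log d}\big)$.

Since $H$ depends only on $x_0$, we conclude that
$$0.03\le(2+r^2)\,d^{1/6}\cdot O\Bigg(\frac{(Q+2)\log^2d}{d}+\sqrt{\frac{(Q+2)\log^3d}{d}}\Bigg).$$
For fixed $r$, this forces $Q=\Omega(d^{2/3}/\log^3d)$. ∎
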